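# Data Sketching Below the Intrinsic Dimension: How Many Sketches Does Gaussian Process Regression on a Manifold Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched Gaussian process (GP) regression compresses a $p$-dimensional predictor with $K$ random matrices of $m$ rows and combines the results. For predictors on a $d$-dimensional manifold, existing guarantees require every sketch to embed the manifold. This article removes that requirement by averaging the covariance kernels of the sketches instead of their predictive distributions. We take a smooth closed manifold with $d\ge2$, lying in an unknown subspace of fixed dimension, and a regression function of Sobolev smoothness $s$. For noise-free predictors and every $1\le m<d$, the conjugate posterior under a suitable Matérn prior has squared prediction risk $O(n^{-2s/(2s+d)}+K^{-2s/(d-m)})$, with a constant independent of $p$. On regular algebraic manifolds with uniform design, including spheres and tori, no sum of functions of the individual sketches does better. For such sums, the number of sketches needed for the minimax rate is therefore of exact order $n^{(d-m)/(2s+d)}$. On the same manifolds, under isotropic Gaussian predictor noise of fixed total size $0<\sigma\le1$, their best risk is of order $(\sigma/\log K)^{2s}$ for large $K\le\min\{n,p/(16m)\}$. The same prior, rescaled, attains it.

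## 1. Introduction

We study how small a random sketch of a high-dimensional predictor can be when many sketches are used together. Consider the regression

$$y=f_0(o)+\epsilon,\qquad x=o+\eta, \tag{1}$$

where $o$ lies on an unknown $d$-dimensional manifold $\mathcal O\subset\mathbb R^p$ and only $(x,y)$ is observed. Gailliot, Kal, Peng and Guhaniyogi [7] draw $K$ random $m\times p$ matrices, fit a conjugate GP to each sketched predictor, and stack the $K$ predictive distributions [23]. They give a consistency result when each sketch embeds $\mathcal O$ and the predictor noise vanishes. The choice of $m$ and $K$, and the amount of noise that an ensemble can withstand, are explored there by simulation.

One line of work treats a sketch as a faithful copy of the data. GP regression adapts to the intrinsic dimension [20, 22], and a sufficiently large random projection embeds a manifold [3]. Together these facts give near-minimax rates for the compressed GP [9]. Embedding can be weakened to almost sure injectivity, but the available results still assume $m>d$ [2]. When $m<d$, a sketch collapses whole $(d-m)$-dimensional slices of $\mathcal O$, and these arguments no longer apply.

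A second line of work adds up low-dimensional processes. Following the turning bands method [13], Delbridge, Bindel and Wilson [5] average kernels over random projections. They prove entrywise convergence of the kernel at rate $K^{-1/2}$ and report good predictions even with $m=1$, but give no risk bound. The prior studied here is theirs, with Matérn components. For the related random feature methods, guarantees call for about as many features as the effective dimension, here $n^{d/(2s+d)}$ [1, 17]. See [10] for recent approximation rates with random neurons on Euclidean domains.

The closest mathematical results concern ridge functions. On the unit ball of $\mathbb R^D$, sums of $K$ functions of $m$ suitably chosen linear coordinates approximate Sobolev functions at the sharp rate $K^{-s/(D-m)}$. This is due to Maiorov [12] for $m=1$ and to Geuchen et al. [8] in general. These theorems involve the linear dimension $D$ rather than $d$. They also leave open the random directions and the norm control that a statistical guarantee requires.

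This article makes two contributions, for closed manifolds with $d\ge 2$ that lie in a subspace of fixed dimension.

**First**, without predictor noise and for every $m<d$, the GP with averaged kernels has risk at most of order
$$n^{-2s/(2s+d)}+K^{-2s/(d-m)}.$$
This holds on every smooth manifold of this kind, with no logarithmic factor. On regular algebraic manifolds with uniform design, it cannot be improved by any predictor that sums functions of the individual sketches.

**Second**, on these algebraic manifolds we determine how much such an ensemble can denoise. If $E\|\eta\|^2=\sigma^2$ with $K^{-c_0}\le\sigma\le1$ for a small constant $c_0$, and $2\le K\le\min\{n,p/(16m)\}$, the best risk is of order $(\sigma/\log K)^{2s}$. Adding sketches does overcome noise that fails to vanish, but only at a logarithmic rate.

Section 2 describes the method and states the results. Section 3 discusses their limits. All proofs are in the Appendix.

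## 2. Our Approach: Averaging the Kernels of Many Sketches

Let $\mathcal D_n=\{(x_i,y_i):i\le n\}$, $n\ge3$, be independent draws from (1). We assume the following throughout.

- $\mathcal O$ is a compact $C^\infty$ submanifold without boundary, of dimension $d\ge2$. It lies in an unknown $D$-dimensional subspace of $\mathbb R^p$, which we identify with $\mathbb R^D$.
- The law $G$ of $o$ has a bounded density with respect to volume. No lower bound is needed, so $G$ may occupy only a piece of $\mathcal O$, such as a swiss roll.
- The variables $o$, $\epsilon\sim N(0,\xi_0^2)$ and $\eta\sim N(0,\tau^2I_p)$ are independent, and $\sigma^2:=p\tau^2\le1$.

Write $H^s$ for the Sobolev space on $\mathcal O$ with norm $\|(1-\Delta_{\mathcal O})^{s/2}f\|_{L^2(\mathcal O)}$, and $\mathcal B_s$ for its unit ball. Constants, including those implicit in $\lesssim$, may depend on $\mathcal O$, $D$, $m$, $s$, $\xi_0$, the density bound and the kernel. They never depend on $n$, $p$, $K$, $\sigma$ or $f_0$.

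### 2.1 Sketching Matrices and Ensemble Predictors

The matrices $P_1,\dots,P_K\in\mathbb R^{m\times p}$ have independent $N(0,1)$ entries and are independent of the data. The risk of a predictor $\hat f$ is
$$\mathcal R(\hat f,f_0)=E\{\hat f(x)-f_0(o)\}^2,$$
where the expectation covers the sketches, the data and a new draw $(o,x)$. It equals the mean squared prediction error minus $\xi_0^2$.

**Definition.** An *ensemble predictor* has the form $\hat f(x)=\sum_{k=1}^Kh_k(P_kx)$. The functions $h_k$ may depend in any way on the data and on all the sketches, provided each $h_k(P_kx)$ is square integrable under the law of $x$.

This class contains the predictive means of stacking and of model averaging, as well as boosted and jointly fitted additive models. Orthonormalizing the rows of $P_k$, as in [7], leaves the class unchanged.

### 2.2 Prior, Posterior and Predictive Distributions

Let $\delta_\nu$ be the Matérn correlation on $\mathbb R^m$, whose spectral density is proportional to $(\theta^2+|u|^2)^{-\nu-m/2}$ for fixed $\theta,\nu>0$. The exponential kernel used in [7] is $\delta_{1/2}$. We fit $y_i\sim N(f(x_i),\xi^2)$ with $\pi(\xi^2)\propto\xi^{-2}$ and

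$$f\mid\xi^2\sim GP(0,\xi^2\psi^2\kappa),\qquad \kappa(x,x')=\frac1K\sum_{k=1}^K\delta_\nu(P_kx-P_kx'). \tag{2}$$

Put $\mathbf C=(\kappa(x_i,x_j))_{i,j}$, $\mathbf c(x)=(\kappa(x,x_i))_i$ and $2b=\mathbf y^T(I+\psi^2\mathbf C)^{-1}\mathbf y$. The predictive law at $x$ is Student $t$ with $n$ degrees of freedom, location $\hat f_\psi(x)$ and squared scale $(2b/n)\{1+v(x)\}$, where
$$\hat f_\psi(x)=\psi^2\mathbf c(x)^T(I+\psi^2\mathbf C)^{-1}\mathbf y,\qquad v(x)=\psi^2-\psi^4\mathbf c(x)^T(I+\psi^2\mathbf C)^{-1}\mathbf c(x).$$
The $K$ kernel matrices can be computed in parallel, and one matrix is factorized. No MCMC is needed, and $\hat f_\psi$ is an ensemble predictor.

#### 2.2.1 Why the Kernels Are Averaged

When $m<d$, convex combinations of separately fitted models can fail even if every fit is perfect. Take $\sigma=0$, $G$ uniform on the sphere $S^d$, and $f_0(o)=\sum_jj\,o_j^2$. Let $\Pi_Pf_0=E(y\mid Px)$.

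The quadratic form $f_0$ has a finite symmetry group, so it is not a function of any $m<d$ linear coordinates. The norm $\|\Pi_Pf_0\|$ in $L^2(G)$ depends continuously on the row space of $P$ restricted to $\mathbb R^{d+1}$. Compactness therefore gives $\|\Pi_Pf_0\|^2\le(1-c)\|f_0\|^2$ for some $c>0$. For all convex weights $w_k$ and every $K$,
$$\Big\langle f_0,\;f_0-\sum_kw_k\Pi_{P_k}f_0\Big\rangle\ge c\|f_0\|^2 .$$
Under (2), by contrast, the components can cancel one another's errors.

### 2.3 Theoretical Analysis

The analysis establishes two claims.

(A) A single sketch of any dimension gives an unbiased representation of a smooth function. The posterior under (2) combines many such representations efficiently.

(B) On regular algebraic manifolds, no ensemble predictor uses the sketches more efficiently.

We begin with (A). Let
$$\beta=\nu+d/2,\qquad T(R)=\sum_{0\le i\le\log_2R}2^{i(d-m)}.$$
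We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm on a Euclidean space.

**Lemma 2.1 (One sketch).** *Let $t\ge1$, $R\ge1$ and $\sigma R\le p$. Let $F:\mathbb R^D\to\mathbb R$ have a bounded Fourier transform supported in the ball of radius $R$. For a Gaussian sketch $P$, there is a function $w:\mathbb R^m\to\mathbb R$, depending on $P$ and $F$, whose Fourier transform is supported in the ball of radius $2\sqrt m R$ and which has the following properties. The function $V(o)=E_\eta w(P(o+\eta))$ satisfies $E_PV=F$ on $\mathcal O$, and*
$$E\|V\|_{H^t}^2\lesssim e^{C\sigma R}R^{2t+D-d}\,T(R)\,\|F\|_2^2,\qquad E\|w\|_2^2\lesssim e^{C\sigma R}R^{D-m}\|F\|_2^2 .$$
*The first implicit constant also depends on $t$.*

The difficulty is that a sketch may flatten part of $\mathcal O$, so the sketched design has no uniformly bounded density. Measuring the variance in $H^t$ with $t\ge1$ compensates for this, because $V$ varies slowly where the flattening occurs.

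Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, and put
$$\mathcal A(\lambda)=E_{P_1,\dots,P_K}\inf_{h\in\mathcal H}\Big[E_{o,x}\{h(x)-f_0(o)\}^2+\lambda\|h\|_{\mathcal H}^2\Big].$$
Define $M(N)=N^{d-m}$ if $m<d$, and $M(N)=(\log_22N)^3$ if $m\ge d$.

**Lemma 2.2 (Many sketches).** *Let $0<s<\beta$ and $f_0\in\mathcal B_s$. There is a constant $C_0$ with the following property. Let $N\in\{1,2,4,\dots\}$ and $A=e^{C_0\sigma N}$. If $\sigma N\le p$ and $K\ge C_0AM(N)$, then*
$$\mathcal A(\lambda)\lesssim N^{-2s}+A\lambda N^{2\beta-2s}+\frac{A\sigma^2N^{\max(d+2-2s,\,1)}}{\min(K,p)}.$$

The next lemma turns approximation into prediction. Let $\Delta(f)=E_{o,x}\{f(x)-f_0(o)\}^2$.

**Lemma 2.3 (Posterior risk).** *Suppose that $f_0\in\mathcal B_s$, $\psi\le1$ and $\lambda:=1/(n\psi^2)\le1$. Then*
$$\mathcal R(\hat f_\psi,f_0)\lesssim r_n:=\mathcal A(\lambda)+\frac1n\Big\{\lambda^{-d/(2\beta)}+\frac{\sigma^{\min(1,2\nu)}}{\lambda}\Big\}.$$
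*Moreover, $\Pi\{\Delta(f)>B_nr_n\mid\mathcal D_n\}\to0$ in probability whenever $B_n\to\infty$.*

**Theorem 2.4 (Sketches of any dimension).** *Let $\nu\le s<\nu+d/2$ and $\psi^2=n^{-2(s-\nu)/(2s+d)}$. Suppose either that $\sigma=0$, or that $\nu=1/2$ and*
$$\sigma^2\le n^{-2/(2s+d)}\min\big\{1,\ \min(K,p)\,n^{-d/(2s+d)}\big\}. \tag{3}$$
*If $1\le m<d$, then for every $K\ge1$,*
$$\sup_{f_0\in\mathcal B_s}\mathcal R(\hat f_\psi,f_0)\lesssim n^{-2s/(2s+d)}+K^{-2s/(d-m)}.$$
*If $m\ge d$ and $K\ge C(\log n)^3$ for a sufficiently large $C$, the bound holds without the second term.*

For $\sigma=0$, every $s>0$ is covered by taking $\nu=s$ and $\psi=1$. This choice uses no knowledge of $\mathcal O$, $D$ or $d$.

**Theorem 2.5 (Noise that need not vanish).** *Let $0<s<\nu+d/2$ and $m\ge1$. There is $c_0>0$ such that, if $2\le K\le\min(n,p)$, $K^{-c_0}\le\sigma\le1$ and $\psi^2=\sqrt K/n$, then*
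$$\sup_{f_0\in\mathcal B_s}\mathcal R(\hat f_\psi,f_0)\lesssim(\sigma/\log K)^{2s}.$$

By Lemma 2.3, the posterior contracts at the rates in both theorems.

We turn to (B). Call $\mathcal O$ *regular algebraic* if it is a union of connected components of $\{q=0\}$, for a polynomial map $q:\mathbb R^D\to\mathbb R^{D-d}$ whose Jacobian has full rank on $\mathcal O$. Examples include spheres, the torus used in [7], Stiefel manifolds and products of these. Let
$$\mathcal R^*=\inf_{\hat f}\ \sup_{f_0\in\mathcal B_s}\mathcal R(\hat f,f_0),$$
where the infimum is over all ensemble predictors, including those that know $\mathcal O$ and $\sigma$.

**Theorem 2.6 (Limits of every ensemble).** *Let $\mathcal O$ be regular algebraic, let $G$ be uniform, and let $s,\xi_0>0$.*

1. *If $m<d$, then $\mathcal R^*\gtrsim n^{-2s/(2s+d)}+K^{-2s/(d-m)}$.*
2. *If $\sigma>0$ and $2\le K\le p/(16m)$, then $\mathcal R^*\gtrsim\{\sigma/\log(K/\sigma)\}^{2s}$ for every $n$.*

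Under these assumptions, the upper and lower bounds match in two regimes:

| Regime | Order of $\mathcal R^*$ |
|---|---|
| $\sigma=0$, $\;m<d$, any $K$ | $n^{-2s/(2s+d)}+K^{-2s/(d-m)}$ |
| $K^{-c_0}\le\sigma\le1$, $\;2\le K\le\min\{n,p/(16m)\}$, any fixed $m$ | $(\sigma/\log K)^{2s}$ |

The noise threshold is also determined up to a logarithm. Take $1/2\le s<(d+1)/2$ and $n^{d/(2s+d)}\le K\le\min\{n,p/(16m)\}$. The exponential kernel attains the rate $n^{-2s/(2s+d)}$ when $\sigma\le n^{-1/(2s+d)}$. No ensemble predictor attains it when $\sigma\gg n^{-1/(2s+d)}\log n$.

## 3. Conclusion and Future Work

Optimal prediction on a manifold does not require any single sketch to preserve the manifold. Once kernels are averaged, even one-dimensional sketches suffice. Below the intrinsic dimension, each additional row divides the required number of sketches by $n^{1/(2s+d)}$. Against predictor noise of constant size, additional sketches help only logarithmically.

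Several questions remain open.

- The constants depend on the dimension $D$ of the span of the manifold.
- The lower bounds are proved for regular algebraic manifolds and data-independent sketches. They do not cover response-based screening, nor nonlinear fits to several sketches concatenated into one.
- The condition $K\gtrsim(\log n)^3$ for $m\ge d$ is not claimed to be sharp.
- The exact risk is not determined for noise levels between (3) and those of Theorem 2.5.

## Appendix

By rotation invariance, take $\mathbb R^D$ to be spanned by the first $D$ coordinates. Write $P=(Q,Q_\perp)$ with $Q\in\mathbb R^{m\times D}$, and similarly $P_k=(Q_k,Q_{k,\perp})$. Let $\mathbf P$ be the $mK\times p$ matrix formed from all the sketches. Our Fourier convention is $F(x)=\int\hat F(\omega)e^{i\omega\cdot x}d\omega$. We use three standard facts.

**(F1)** For $t>0$, restriction maps $H^{t+(D-d)/2}(\mathbb R^D)$ boundedly onto $H^t$ and has a bounded linear right inverse [6]. After multiplication by a cutoff, the extensions are compactly supported.

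**(F2)** By Weyl's law, the orthonormal Laplace eigenfunctions $e_1,e_2,\dots$ of $\mathcal O$ satisfy $\|e_j\|_{H^t}\lesssim j^{t/d}$.

**(F3)** Consider a standard Gaussian matrix with side lengths $k\le l$. Its largest singular value exceeds $\sqrt l+\sqrt k+r$ with probability at most $e^{-r^2/2}$. The same bound holds for the probability that its smallest singular value is below $\sqrt l-\sqrt k-r$ [21].

### Proof of Lemma 2.1

The construction is a form of filtered backprojection [15]. We use complex functions and take real parts at the end.

*Step 1: construction.* Let $g^T$ be the last row of $Q$, let $Q'$ consist of the other rows, and let $\gamma$ be the $N(0,I_D)$ density. The event
$$\mathcal E=\{\|Q'\|\le1,\ \|Q_\perp\|_F^2\le2mp\}$$
is independent of $g$ and has probability bounded below. Put $\Lambda=\max\{1,\sqrt{\sigma R}\}$ and $\rho=R/\Lambda\in[1,R]$. With $u=(r\alpha,r)\in\mathbb R^m$, define
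$$w(z)=\frac{1_{\mathcal E}}{\Pr(\mathcal E)\gamma(g)}\int_{[0,1]^{m-1}}\frac1\rho\int_\rho^{2\rho}r^D\hat F(Q^Tu)\,e^{\tau^2|P^Tu|^2/2}e^{iu\cdot z}\,dr\,d\alpha .$$
For $m=1$, both $Q'$ and the integral over $\alpha$ are absent. The support claim follows from $|u|\le2\sqrt m\rho$.

Note that $Q^Tu=r(g+Q'^T\alpha)$. On $\mathcal E$, the integrand vanishes unless $|Q^Tu|\le R$, in which case
$$|g|\le\Lambda+\sqrt m,\qquad\tau^2|P^Tu|^2\le\sigma^2R^2/p+8m^2\sigma^2\rho^2\le(1+8m^2)\sigma R .$$
Thus $1/\gamma(g)$ and $e^{\tau^2|P^Tu|^2/2}$ are both $\lesssim e^{C\sigma R}$ wherever they contribute.

For a function $\Psi$ on $\mathbb R^D$, let
$$\Gamma_x\Psi(g)=\frac1\rho\int_\rho^{2\rho}r^D\hat\Psi(rg)e^{irg\cdot x}dr .$$
Since $E_\eta e^{iu\cdot P\eta}=e^{-\tau^2|P^Tu|^2/2}$, for every $x\in\mathbb R^D$ we have
$$V(x)=\frac{1_{\mathcal E}}{\Pr(\mathcal E)\gamma(g)}\int_{[0,1]^{m-1}}\Gamma_xF(g+Q'^T\alpha)\,d\alpha. \tag{4}$$
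The identity $\int\Gamma_xF(g)\,dg=F(x)$ then gives $E_PV=F$.

*Step 2: the norm of $w$.* We have $du=r^{m-1}dr\,d\alpha$. Hence $\hat w$ is supported on a fixed set of volume $\lesssim\rho^m$, on which
$$|\hat w(u)|\lesssim e^{C\sigma R}\rho^{D-m}|\hat F(Q^Tu)|.$$
Integrating over $g$ gives $E|\hat F(Q^Tu)|^2\lesssim\rho^{-D}\|F\|_2^2$. Therefore $E\|w\|_2^2\lesssim e^{C\sigma R}\rho^{D-m}\|F\|_2^2$. Replacing $\rho$ by $R$ costs at most a factor $\Lambda^m$, which is absorbed in the exponential.

*Step 3: averaging over $Q'$.* The inverse Fourier transform of $\Gamma_x\Psi$ is the average along a ray,
$$X_x\Psi(\zeta):=\int\Gamma_x\Psi(g)e^{ig\cdot\zeta}dg=\frac1\rho\int_\rho^{2\rho}\Psi(x+\zeta/r)\,dr. \tag{5}$$
Integration over $\alpha$ in (4) multiplies this transform by $\int e^{-i\alpha\cdot Q'\zeta}d\alpha$. As a function of $Q'\zeta$, this factor is bounded by one and square integrable. The vector $Q'\zeta\sim N(0,|\zeta|^2I_{m-1})$ has density $\lesssim|\zeta|^{1-m}$. So the second moment of the factor is $\lesssim(1+|\zeta|)^{1-m}$.

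Let $\nabla_{\mathcal O}$ be the tangential gradient in $x$, and put
$$Y_\Psi(x,\zeta)=|X_x\Psi(\zeta)|^2+|\nabla_{\mathcal O}X_x\Psi(\zeta)|^2 .$$
Bound $1/\gamma(g)$ as in Step 1, drop $1_{\mathcal E}$, and apply Plancherel's identity in $g$ to (4) and to its tangential gradient. This gives
$$E\|V\|_{H^1}^2\lesssim e^{C\sigma R}\int_{\mathcal O}\int_{\mathbb R^D}(1+|\zeta|)^{1-m}\,Y_F(x,\zeta)\,d\zeta\,dx. \tag{6}$$

*Step 4: a local estimate.* Let $B$ be a ball of radius $\ell\le1$ centered on $\mathcal O$, or let $B=\mathbb R^D$ and $\ell=1$. We claim that, for $\Psi\in C_c^\infty(\mathbb R^D)$ or $\Psi=F$,
$$\int_{\mathcal O\cap B}\int_{\mathbb R^D}Y_\Psi\,d\zeta\,dx\lesssim\ell^{d-1}\rho^D\,\|\Psi\|_2\big(\|\Psi\|_2+\|\nabla\Psi\|_2\big). \tag{7}$$
Minkowski's inequality in (5) gives $\|X_x\Psi\|_2^2\lesssim\rho^D\|\Psi\|_2^2$. This handles the first term of $Y_\Psi$.

For the second term, fix a unit vector $\vartheta$ and let $z(x)=\vartheta\cdot x$. Given a smooth $\varphi$ with $\varphi'\in L^2(\mathbb R)$, set $\Phi(z)=\int_{-\infty}^z|\varphi'|^2$. Take a cutoff $0\le\chi\le1$ that equals one on $B$, vanishes outside $2B$, and has $|\nabla\chi|\lesssim1/\ell$. Integration by parts on $\mathcal O$ gives
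$$\int_{\mathcal O}\chi\,|\varphi'(z)|^2|\nabla_{\mathcal O}z|^2=-\int_{\mathcal O}\Phi(z)\operatorname{div}_{\mathcal O}(\chi\nabla_{\mathcal O}z)\lesssim\ell^{d-1}\|\varphi'\|_2^2, \tag{8}$$
because $\nabla_{\mathcal O}z$ and $\Delta_{\mathcal O}z$ are bounded uniformly in $\vartheta$. No assumption on the critical points of $z$ is used.

For $g=|g|\vartheta$, we have $\Gamma_x\Psi(g)=\varphi_g(\vartheta\cdot x)$, where
$$\varphi_g(z)=\frac1{\rho|g|}\int_{\rho|g|}^{2\rho|g|}\Big(\frac y{|g|}\Big)^D\hat\Psi(y\vartheta)e^{iyz}dy.$$
It follows that
$$\|\varphi_g'\|_2^2\lesssim\rho^{2D}\int_{\rho|g|}^{2\rho|g|}|\hat\Psi(y\vartheta)|^2dy .$$
Integrating in polar coordinates,
$$\int\|\varphi_g'\|_2^2\,dg\lesssim\rho^D\int|\omega||\hat\Psi(\omega)|^2d\omega\lesssim\rho^D\|\Psi\|_2\|\nabla\Psi\|_2 .$$
Plancherel's identity and (8) now give (7).

*Step 5: summing over distances.* With $I=\lfloor\log_2\rho\rfloor$,
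$$(1+|\zeta|)^{1-m}\lesssim\rho^{1-m}+\sum_{i=0}^I2^{i(1-m)}1\{|\zeta|\le2^i\}.$$
Fix $i$ and put $\ell=2^i/\rho$. Cover $\mathcal O$ by balls $B$ of radius $\ell$, centered on $\mathcal O$, whose triples have bounded overlap. Let $\Psi_B=\chi_BF$, where the cutoff $\chi_B$ equals one near $2B$, is supported in $3B$, and has gradient $\lesssim1/\ell$.

By (5), $Y_F(x,\zeta)=Y_{\Psi_B}(x,\zeta)$ for $x\in B$ and $|\zeta|\le2^i$. Since $\|\nabla F\|_2\le R\|F\|_2$ and $1/\ell\le R$,
$$\sum_B\|\Psi_B\|_2(\|\Psi_B\|_2+\|\nabla\Psi_B\|_2)\lesssim R\|F\|_2^2 .$$
By (7), the $i$th term contributes at most $C\,2^{i(d-m)}\rho^{D-d+1}R\|F\|_2^2$ to the integral in (6). Applying (7) with $B=\mathbb R^D$ shows that the term $\rho^{1-m}$ obeys the same bound with $i=I$. Summing and using $\rho\le R$ proves the lemma for $t=1$.

*Step 6: higher derivatives.* For integer $t$, the chain rule bounds $\|V\|_{H^t}$ by a constant times the sum of the $H^1$ norms of the ambient derivatives of $V$ of order at most $t-1$. The map $F\mapsto V$ in (4) commutes with these derivatives, and each derivative increases $\|F\|_2$ by at most a factor $R$. This proves the bound for integer $t$. Other values of $t\ge1$ follow from the Sobolev interpolation inequality and Hölder's inequality. ∎

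### Proof of Lemma 2.2

We sample an unbiased representation, as in Maurey's method [16], and use fresh sketches to correct the sampling error. Repeated correction of residuals is familiar from multilevel Monte Carlo approximation [11]. Here it proceeds from fine to coarse scales.

Let $t=\max(1,s)<\beta$ and $N=2^J$. Take $C_0$ larger than the constant $C$ in Lemma 2.1.

*Step 1: representing a function on $\mathcal O$.* Given $a\in H^t$, let $F$ be its extension from (F1). Write $F=\sum_{j\ge0}F_j$ by restricting $\hat F$ to $\{|\omega|\le1\}$ and to the shells $\{2^{j-1}<|\omega|\le2^j\}$. The numbers $b_j=2^{j(t+(D-d)/2)}\|F_j\|_2$ satisfy $\sum_jb_j^2\lesssim\|a\|_{H^t}^2$.

Put $S_ia=\sum_{j\le i}F_j|_{\mathcal O}$. We have $F_j=F_j*\phi_j$, where $\phi_j=2^{jD}\phi(2^j\cdot)$ for a fixed Schwartz function $\phi$. Also $\sup_y\int_{\mathcal O}|\phi_j(x-y)|\,dx\lesssim2^{j(D-d)}$. The Cauchy–Schwarz inequality gives $\|F_j\|_{L^2(\mathcal O)}\lesssim2^{-jt}b_j$, and hence
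$$\|a-S_ia\|_{L^2(\mathcal O)}\lesssim2^{-it}\|a\|_{H^t}. \tag{9}$$

For $i\le J$, apply Lemma 2.1 to $F_0,\dots,F_i$, with $R=2^j$ for $F_j$ and with the same sketch throughout. Call the resulting functions $w_j$ and their sum $w$. The corresponding $V$ has mean $S_ia$.

By their Fourier supports,
$$\|w_j\|_{H^{\nu+m/2}(\mathbb R^m)}\lesssim2^{j(\nu+m/2)}\|w_j\|_2,\qquad\|\nabla w_j\|_\infty\lesssim2^{j(1+m/2)}\|w_j\|_2 .$$
The Minkowski and Cauchy–Schwarz inequalities now give
$$E\|V\|_{H^t}^2\lesssim A\Big(\sum_{j\le i}T(2^j)\Big)\|a\|_{H^t}^2, \tag{10}$$
$$E\|w\|^2_{H^{\nu+m/2}(\mathbb R^m)}\lesssim A\Big(\sum_{j\le i}2^{j(\beta-t)}b_j\Big)^2\lesssim AN^{2\beta-2t}\|a\|_{H^t}^2, \tag{11}$$
$$E\|\nabla w\|_\infty^2\lesssim A\Big(\sum_{j\le i}2^{j(1+d/2-t)}b_j\Big)^2\lesssim AN^{\max(d+2-2t,\,1)}\|a\|_{H^t}^2. \tag{12}$$
The implicit constants do not depend on $C_0$. The sum in (10) is $\lesssim2^{i(d-m)}$ if $m<d$, and is at most $(J+1)^2$ otherwise.

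*Step 2: correcting the errors.* Choose disjoint batches of sketches of sizes
$$K_l=\Big\lfloor K\Big(2^{-l-2}+\frac1{2J+2}\Big)\Big\rfloor,\qquad l=0,\dots,J .$$
These sum to at most $K$. For large $C_0$, they satisfy $K_l\ge\max\{2^{-l-3}K,\ K/(4J+4)\}$.

Let $a_0=f_0$ if $s\ge1$. If $s<1$, let $a_0$ be the projection of $f_0$ onto the Laplace eigenspaces with eigenvalues at most $N^2$. In both cases,
$$\|f_0-a_0\|_{L^2(\mathcal O)}\lesssim N^{-s},\qquad\|a_0\|_{H^t}\lesssim N^{t-s}.$$

At stage $l$, apply Step 1 with $a=a_l$ and $i=J-l$ to every sketch $k$ in batch $l$. This gives functions $w^{(k)}$ and $V^{(k)}$. Set
$$h_k=\frac{w^{(k)}}{K_l},\qquad a_{l+1}=S_{J-l}\,a_l-\frac1{K_l}\sum_{k\in\text{batch }l}V^{(k)} .$$
Put $h_k=0$ for unused sketches.

Given the earlier batches, $a_{l+1}$ is an average of independent centered elements of $H^t$. By (10) and $K\ge C_0AM(N)$, a large enough $C_0$ ensures that $E\|a_{l+1}\|_{H^t}^2\le4^{-t-1}E\|a_l\|_{H^t}^2$. Thus
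$$E\|a_l\|_{H^t}^2\lesssim4^{-(t+1)l}N^{2t-2s}. \tag{13}$$

Let $h(x)=\sum_kh_k(P_kx)$ and $\bar h(o)=E_\eta h(o+\eta)$. Telescoping gives
$$a_0-\bar h=\sum_{l=0}^J(a_l-S_{J-l}a_l)+a_{J+1}.$$
By (9) and (13), the $l$th summand has root mean square $L^2(\mathcal O)$ norm $\lesssim2^{-l}N^{-s}$. The last term has norm $\lesssim N^{-s}$ in the same sense. Since $G$ has bounded density,
$$E\|\bar h-f_0\|^2_{L^2(G)}\lesssim N^{-2s}. \tag{14}$$

*Step 3: the norm and the noise.* The reproducing kernel norm of $\delta_\nu$ is equivalent to the $H^{\nu+m/2}(\mathbb R^m)$ norm. By (11), (13) and $K/K_l\le2^{l+3}$,
$$E\|h\|_{\mathcal H}^2\lesssim K\sum_kE\|h_k\|^2_{H^{\nu+m/2}(\mathbb R^m)}\lesssim AN^{2\beta-2s}. \tag{15}$$
In the same way, (12) gives
$$\sum_kE\|\nabla h_k\|_\infty^2\lesssim K^{-1}AN^{\max(d+2-2s,\,1)}. \tag{16}$$

On the event $\|\mathbf P\|\le2(\sqrt p+\sqrt{mK})$, the Gaussian Poincaré inequality yields
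$$\operatorname{Var}_\eta h(o+\eta)\le\tau^2\|\mathbf P\|^2\sum_k\|\nabla h_k\|_\infty^2\lesssim\sigma^2\Big(1+\frac Kp\Big)\sum_k\|\nabla h_k\|_\infty^2 .$$
By (F3), the complementary event has probability at most $e^{-K/2}\lesssim N^{-2s}$. On it we use the zero function in the infimum defining $\mathcal A$. Combining these bounds with (14)–(16) proves the lemma. ∎

### Proof of Lemma 2.3

We use a standard leave-one-out argument; compare [14]. Adjoin the new observation to the sample. Let $\mathbf C$ now denote the kernel matrix of all $n+1$ points, and put
$$\mathbf H=\psi^2\mathbf C(I+\psi^2\mathbf C)^{-1},\qquad\mathbf f=(f_0(o_i))_i .$$
Since $\mathbf C_{ii}=1$, Jensen's inequality gives $\mathbf H_{ii}\le\psi^2/(1+\psi^2)\le1/2$.

The fit $\hat f_{-i}$ that omits observation $i$ satisfies
$$(1-\mathbf H_{ii})\{\hat f_{-i}(x_i)-f_0(o_i)\}=\{(\mathbf H-I)\mathbf f\}_i+\sum_{j\ne i}\mathbf H_{ij}\epsilon_j .$$
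Moreover,
$$\|(I-\mathbf H)\mathbf f\|^2\le\mathbf f^T(I-\mathbf H)\mathbf f=\min_{h\in\mathcal H}\Big[\sum_i\{h(x_i)-f_0(o_i)\}^2+\psi^{-2}\|h\|_{\mathcal H}^2\Big].$$
Exchangeability and $\operatorname{tr}\mathbf H^2\le\operatorname{tr}\mathbf H$ therefore give
$$\mathcal R(\hat f_\psi,f_0)\le4\mathcal A(\lambda)+4\xi_0^2\,E\operatorname{tr}\mathbf H/n .$$

To bound the trace, set $R=\lambda^{-1/(2\beta)}$ and partition $\mathcal O$ into $\lesssim R^d$ cells of diameter at most $1/R$. Consider the functions that are polynomials of degree at most $\lfloor\nu\rfloor$ in the $D$ coordinates on each cell. Let $\Pi_0$ project onto their vectors of values at $o_1,\dots,o_{n+1}$. Since $\mathbf H\preceq I$ and $\mathbf H\preceq\psi^2\mathbf C$,
$$\operatorname{tr}\mathbf H\lesssim R^d+\psi^2\operatorname{tr}\{(I-\Pi_0)\mathbf C\}.$$

Now $\mathbf C_{jl}=E_\omega e^{i\omega\cdot(x_j-x_l)}$, where $\omega=P_k^Tu$, the index $k$ is uniform, and $u$ follows the spectral law of $\delta_\nu$. The last trace is thus the mean squared distance of $(e^{i\omega\cdot x_j})_j$ from the range of $\Pi_0$. Approximate $e^{i\omega\cdot o}$ on each cell by its Taylor polynomial or by zero. The expected squared error per coordinate is at most a constant times
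$$E\min\{1,(|Q^Tu|/R)^{2\lfloor\nu\rfloor+2}\}+E\{1-\delta_\nu(P\eta)\}\lesssim R^{-2\nu}+\sigma^{\min(1,2\nu)}.$$
Here we used $\Pr(|u|>r)\lesssim r^{-2\nu}$ and $1-\delta_\nu(z)\lesssim|z|^{\min(1,2\nu)}$. As $(n+1)\psi^2\le2/\lambda$, the risk bound follows.

Finally, the posterior variance of $f(x_{n+1})$ is $2b\,v(x_{n+1})/(n-2)$. The factor $2b/(n-2)\le\|\mathbf y\|^2/(n-2)$ has bounded expectation. Also $v(x_i)=\mathbf H_{ii}/(1-\mathbf H_{ii})$ for $i=n+1$, so $Ev(x_{n+1})\le2E\operatorname{tr}\mathbf H/n$. Hence the posterior mean of $\Delta(f)$ is $O_P(r_n)$, and Markov's inequality gives contraction. ∎

### Proof of Theorem 2.4

Let $N_*=n^{1/(2s+d)}$, so that $\lambda=N_*^{-2\beta}$ and $\psi\le1$. Under either noise assumption, $\sigma N_*\le1$ and the second term of $r_n$ is $\lesssim N_*^d/n=N_*^{-2s}$.

Let $N\le N_*$ be the largest power of two with $K\ge C_0e^{C_0}M(N)$. Lemma 2.2 gives $\mathcal A(\lambda)\lesssim N^{-2s}$. Indeed, its noise term either vanishes or, by (3) and $s<(d+1)/2$, is $\lesssim N^{d+2-2s}N_*^{-d-2}\le N^{-2s}$.

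If $m<d$, then $N\asymp\min\{N_*,K^{1/(d-m)}\}$. If no such $N$ exists, $K$ is bounded and the trivial bound $\mathcal A(\lambda)\lesssim1$ suffices. If $m\ge d$ and $K\ge C(\log n)^3$, then $N\ge N_*/2$. Lemma 2.3 completes the proof. ∎

### Proof of Theorem 2.5

Here $\lambda=K^{-1/2}$, and the second term of $r_n$ is $\lesssim\sqrt K/n\le K^{-1/2}$.

For large $K$, let $N$ be the largest power of two not exceeding $\log K/(8C_0\sigma)$. Then $A\le K^{1/8}$, $\sigma N\le p$ and $N\le K^{c_0}\log K$. If $c_0$ is small, Lemma 2.2 applies and gives
$$r_n\lesssim N^{-2s}+K^{-3/8}N^{2\beta+2}\lesssim N^{-2s}\asymp(\sigma/\log K)^{2s}.$$
For bounded $K$, the noise level $\sigma$ is bounded below, and $r_n\lesssim1$ suffices. ∎

### Proof of Theorem 2.6, part 1

The term $n^{-2s/(2s+d)}$ is the classical lower bound [18, 19], applied with bump functions inside one chart. It holds even when the $o_i$ are observed. For the other term, we construct many smooth functions that are invisible to all $K$ sketches. Norms and inner products are those of $L^2(G)$, and the $e_j$ are normalized accordingly.

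*Step 1: a dimension count.* The counting device goes back to Bernstein [4]. Near $\mathcal O$ the map $q$ is a submersion. So the derivatives $\delta^{(\mathbf j)}$ of the Dirac mass on $\mathbb R^{D-d}$ pull back to distributions $\delta^{(\mathbf j)}(q)$ supported on $\mathcal O$. In particular, $\delta(q)=\varrho\,G$ for a smooth positive function $\varrho$.

For $N\ge1$, let
$$\mathcal F_N=\operatorname{span}\{x^{\mathbf a}\partial^{\mathbf b}\delta(q):|\mathbf a|+|\mathbf b|\le N\}.$$
This space does not depend on the choice of linear coordinates. With $\mathbf 1_l$ denoting the $l$th unit multi-index, we have
$$\partial_i\delta^{(\mathbf j)}(q)=\sum_l(\partial_iq_l)\,\delta^{(\mathbf j+\mathbf 1_l)}(q),\qquad q_l\,\delta^{(\mathbf j+\mathbf 1_l)}(q)=-(j_l+1)\,\delta^{(\mathbf j)}(q).$$
So every element of $\mathcal F_N$ is $\delta^{(N,\dots,N)}(q)$ times a polynomial of degree at most $CN$. Hence $\dim\mathcal F_N\lesssim N^D$.

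Fix any linear coordinates, and let $\mathcal F_N^{(k)}$ be the pushforward of $\mathcal F_N$ to the first $k$ of them. These spaces increase with $N$, and $\partial_k\mathcal F^{(k)}_{N-1}\subset\mathcal F^{(k)}_N$. Integrating out the $k$th coordinate annihilates $\partial_k\mathcal F_{N-1}^{(k)}$. Since $\partial_k$ is injective on compactly supported distributions,
$$\dim\mathcal F_N^{(k-1)}\le\dim\mathcal F_N^{(k)}-\dim\mathcal F_{N-1}^{(k)}.$$
Summing from $N+1$ to $2N$ gives $N\dim\mathcal F_N^{(k-1)}\le\dim\mathcal F_{2N}^{(k)}$. By induction,
$$\dim\mathcal F_N^{(m)}\lesssim N^m, \tag{17}$$
uniformly over the choice of coordinates.

*Step 2: invisible functions.* Let $\mathcal P_N$ consist of $\varrho$ times the polynomials of degree at most $N$, restricted to $\mathcal O$. Let $\mathcal U$ be the set of $\varphi\in\mathcal P_N$ for which the signed measure $\varphi G$ has zero pushforward under every $Q_k$. Each $Q_k$ has rank $m$ almost surely, and $\varphi G\in\mathcal F_N$. By (17), the codimension of $\mathcal U$ in $\mathcal P_N$ is at most $CKN^m$.

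For an ensemble predictor, $E_\eta\hat f(o+\eta)$ is a sum of square integrable functions of the $Q_ko$. It is therefore orthogonal to $\mathcal U$. Writing $\Pi_{\mathcal U}$ for the orthogonal projection, Jensen's inequality gives
$$\mathcal R(\hat f,f_0)\ge E\|\Pi_{\mathcal U}f_0\|^2. \tag{18}$$

*Step 3: choosing $f_0$.* Given $L\ge1$, we claim that some $N\lesssim L^{1/d}$ satisfies $\operatorname{dist}(e_j,\mathcal P_N)\le1/2$ for all $j\le L$.

Apply (9) with $t=1$ to $a=e_j/\varrho$, taking $2^i\asymp C_1L^{1/d}$. For large $C_1$, (F2) shows that $\|e_j-\varrho S_ia\|\le1/4$. The function $S_ia$ is a superposition of waves $e^{i\omega\cdot x}$ with $|\omega|\le2^i$ and total mass $\lesssim2^{iD/2}L^{1/d}$. For a large integer $C_2$, each such wave is within $2^{-N}$ on $\mathcal O$ of its Taylor polynomial of degree $N=C_22^i$. Enlarging $C_2$ makes the resulting total error at most $1/4$, which proves the claim.

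Consequently,
$$\sum_{j\le L}\|\Pi_{\mathcal U}e_j\|^2\ge\sum_{j\le L}\|\Pi_{\mathcal P_N}e_j\|^2-CKN^m\ge\tfrac34L-C'KL^{m/d}.$$
This is at least $L/2$ when $L=\lceil C_3K^{d/(d-m)}\rceil$ with $C_3$ large. Taking expectations over the sketches, we find a deterministic $j\le L$ with $E\|\Pi_{\mathcal U}e_j\|^2\ge1/2$. By (F2), $f_0=cL^{-s/d}e_j$ lies in $\mathcal B_s$ for small $c$. Then (18) gives $\mathcal R(\hat f,f_0)\gtrsim K^{-2s/(d-m)}$. ∎

### Proof of Theorem 2.6, part 2

By (F3) and a union bound, with probability at least $1/2$,
$$\mathbf P\mathbf P^T\succeq(p/16)I\qquad\text{and}\qquad\max_k\|Q_k\|^2\le C\log K .$$
Condition on such sketches and on the data. Let $\sigma_1=\sigma/4$.

*Step 1: independent noise in each sketch.* In law, $\mathbf P\eta$ is the sum of $\sigma_1(\zeta_1,\dots,\zeta_K)$, with independent standard Gaussian vectors $\zeta_k$, and an independent Gaussian remainder. Averaging each $h_k$ over the remainder cannot increase the loss. Call the averaged functions $\tilde h_k$, and put
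$$\bar h(o)=\sum_kE\,\tilde h_k(Q_ko+\sigma_1\zeta_k),\qquad v_k(o)=\operatorname{Var}\tilde h_k(Q_ko+\sigma_1\zeta_k).$$
By independence,
$$\Delta(\hat f)\ge\|\bar h-f_0\|^2+\int\sum_kv_k\,dG. \tag{19}$$
If the last integral exceeds one, then $\Delta(\hat f)>1$. We may therefore suppose that it is at most one.

*Step 2: small variance forces analyticity.* Partition $\mathcal O$ into the Voronoi cells of a maximal $c\sigma$-separated set. There are $\lesssim\sigma^{-d}$ cells, each of mass $\gtrsim\sigma^d$. So every cell contains a point $o^*$ with $\sum_kv_k(o^*)\lesssim\sigma^{-d}$.

For $z\in\mathbb C^m$, the Gaussian likelihood ratio $\exp\{z\cdot\zeta_k/\sigma_1-z\cdot z/(2\sigma_1^2)\}$ has mean one and second absolute moment $e^{|z|^2/\sigma_1^2}$. It follows that $\bar h$ extends to an entire function on $\mathbb C^D$. For complex $z$ with $|z|\lesssim\sigma$, the Cauchy–Schwarz inequality gives
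$$|\bar h(o^*+z)-\bar h(o^*)|\le\sum_kv_k(o^*)^{1/2}\,e^{|Q_kz|^2/(2\sigma_1^2)}\le(K/\sigma)^{C}. \tag{20}$$

The manifold $\mathcal O$ is compact and real analytic. Hence every point is the center of a parametrization that extends holomorphically, with uniformly bounded derivative, to a polydisc of fixed radius $r_0$. For small $c$, each cell lies in the image of $[-r_0\sigma/4,r_0\sigma/4]^d$ under one such parametrization.

Let $\mathcal W$ be the space of functions that, in these coordinates, are polynomials of degree at most $J$ in each variable on each cell. This space is deterministic and has dimension $L\lesssim(J/\sigma)^d$. Cauchy's estimates on the polydiscs of radius $r_0\sigma/2$, together with (20), give
$$\operatorname{dist}(\bar h,\mathcal W)\lesssim(K/\sigma)^C2^{-J}.$$

*Step 3: choosing $f_0$.* Take $f_0$ in the span of $e_1,\dots,e_{L+1}$, orthogonal to $\mathcal W$, with $\|f_0\|_{H^s}=1$. By (F2), $\|f_0\|\gtrsim(\sigma/J)^s$.

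With $J=\lceil C_4\log(K/\sigma)\rceil$ and $C_4$ large, $\operatorname{dist}(\bar h,\mathcal W)\le\|f_0\|/2$. Hence $\|\bar h-f_0\|\ge\|f_0\|/2$. By (19), $\Delta(\hat f)\ge\min\{1,\|f_0\|^2/4\}$ on an event of probability at least $1/2$. This proves the claim. ∎
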